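\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\PiGC}{\Pi_{\rm GC}}
\newcommand{\1}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{{\rm d}}
\newcommand{\sd}{\mathsf{d}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\geq}{\geqslant}
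\renewcommand{\leq}{\leqslant}

\title[Universality of subsystems]{Universality of Subsystems in Grand-Canonical Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what an optimal transport plan for a Coulomb or Riesz cost can look like in a bounded region, when the density is only prescribed in that region. On an interval of the line there is a single possibility. We prove that in dimension $d\geq2$ every simple point process with the prescribed density occurs, up to an arbitrarily small error, and with no error on a finite set. The density that has to be added outside can be placed in any open set, however small and remote.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Multi-marginal optimal transport with a repulsive cost has been much studied since it was identified with the strongly interacting limit of Density Functional Theory~\cite{Seidl,BDG,CFK13}. Its \emph{grand-canonical} version, where the number of particles is random, served first as a tool for the limit of many marginals~\cite{LLS,CP}. It was then developed for its own sake by Di~Marino, Lewin and Nenna~\cite{DLN}. For a finite measure $\mu\geq0$ on $\R^d$, the problem is
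\begin{equation}
\cC(\mu):=\inf_{\bQ\in\PiGC(\mu)}\bQ(\bc),\qquad \bQ(\bc):=\sum_{n\geq2}\int_{\R^{dn}}c_n\,\rd\bQ_n.
\label{eq:GC}
\end{equation}
Here $\PiGC(\mu)$ consists of the families $\bQ=(\bQ_n)_{n\geq0}$ of symmetric non-negative measures on $\R^{dn}$ whose masses add up to one, and whose density $\sum_{n\geq1}n\,\bQ_n(\cdot\times\R^{d(n-1)})$ equals $\mu$. When $\mu(\R^d)=N\in\N$ and only $\bQ_N$ is allowed to be non-zero, we get the usual \emph{canonical} or $N$-marginal problem $\cC_N(\mu)\geq\cC(\mu)$. We work throughout with the Riesz cost
\begin{equation}
c_n(x_1,...,x_n)=\sum_{1\leq j<k\leq n}\frac1{|x_j-x_k|^s},\qquad s>0.
\label{eq:Riesz}
\end{equation}
Electrons correspond to $d=3$ and $s=1$.

The first motivation for~\eqref{eq:GC} given in~\cite[Sec.~2.1]{DLN} comes from \emph{subsystems}. If we keep only the particles of a plan $\bQ$ that lie in a set $K$, we obtain a grand-canonical probability $\bQ_{|K}$ of density $\mu\1_K$, called the \emph{localization} of $\bQ$. The authors of~\cite{DLN} suggest approximating a large transport problem by local grand-canonical ones. They also point out that in one dimension the localization of an optimal plan to an interval is again optimal~\cite[Rmk.~5.3]{DLN}. This leads to the following question.

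\begin{quote}
\emph{Let $\rho$ be a density on a compact set $K$. Which elements of $\PiGC(\rho)$ are localizations of an optimal plan, for some choice of the density outside of $K$?}
\end{quote}

One could expect a rather small set. In an optimal plan the particles stay at a positive distance from each other~\cite{BCD,CDS}, and for the Coulomb cost their number deviates from its mean $N$ by at most $O(\sqrt N)$~\cite[Thm.~3.15]{DLN}. It is tempting to look for local versions of these properties, especially for electrons, since the outside particles then act on $K$ only through a harmonic function.

We show that no such local property holds uniformly in the outside density. \emph{For all $d\geq2$ and $s>0$, every simple point process of density $\rho$ is a limit of localizations of optimal plans.} The only assumption is that $\rho$ has no atom of mass one. The density in $K$ remains exactly $\rho$. The density $\sigma$ which we add outside is smooth and lives in any given open set, and the conclusion holds for all the minimizers of both $\cC(\rho+\sigma)$ and $\cC_N(\rho+\sigma)$. For instance, strictly correlated electrons can look like an ideal gas in a large ball of constant density, under the sole influence of a small and distant object.

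When $K$ is finite, every probability on the subsets of $K$ is \emph{exactly} the localization of a unique optimal plan. It follows that, up to a translation, every finitely supported law is the law of the number of particles in an optimal plan. In the other direction, we prove that for the Coulomb cost an environment at distance $L$ needs at least of the order of $L^2$ particles to keep a subsystem of a grand-canonical minimizer away from optimality.

To our knowledge the question has not been considered before. The closest results are examples in which the number of particles fluctuates or, dually, the ground state energy is not convex in this number. Those were given by Lieb for hard spheres~\cite{Lieb}, by Ayers for $s>\log_34$~\cite{Ayers}, and in~\cite{DLN,DLN24} for $s=1$, starting from a configuration of six points found numerically. See~\cite{GA,GBOK} for molecular examples and~\cite{Csirik} for the quantum version of~\eqref{eq:GC}. Rosenzweig~\cite{Rosenzweig} has recently used that distinct configurations have distinct exterior potentials, in order to correlate one additional particle with a given plan. Our statement also resembles the theorem of Dipierro, Savin and Valdinoci~\cite{DSV} that all functions are locally fractional-harmonic up to a small error. That theorem fails for the usual Laplacian, whereas ours includes the Newtonian kernel.

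The main result is stated in Section~\ref{sec:main}. In Section~\ref{sec:wells} we construct potentials that trap any prescribed configuration. In Section~\ref{sec:curve} we produce them with a one-dimensional crystal wound along a curve. These two ingredients are combined in Section~\ref{sec:proof}. Section~\ref{sec:finite} deals with finite sets and with the number of particles, and Section~\ref{sec:Coulomb} contains the estimate for the Coulomb cost.

\section{Subsystems of optimal plans are arbitrary}\label{sec:main}

\subsection{Random configurations}
A \emph{configuration} is a finite sum $X=\sum_{j=1}^n\delta_{x_j}$, possibly empty. We write $|X|=n$, $X(f)=\sum_jf(x_j)$ and $c(X)=c_n(x_1,...,x_n)$. The number of points in a set $A$ is $X(A)$, and the restriction to $A$ is $X_{|A}$. A configuration with distinct points is \emph{simple} and is identified with a finite set. It is \emph{$\delta$-separated} if the mutual distances are at least $\delta$. The potential of a finitely supported signed measure $Y$ is
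$$V_Y(x):=\int|x-y|^{-s}\,\rd Y(y).$$

A grand-canonical probability $\bP$ is the same as the law of a random configuration $X$. Its density is $\bE X$, its cost is $\bE\,c(X)$, and $\bP_{|A}$ is the law of $X_{|A}$. We call $\bP$ \emph{simple} when $X$ is almost surely simple, which is the case if $\bP(\bc)<\infty$. We use the distance
$$\sd(X,X'):=\min\Big(1,\ \min_{\pi\in\mathfrak S_n}\max_{j}|x_j-x'_{\pi(j)}|\Big)\quad\text{if } |X|=|X'|=n,$$
with $\sd(X,X'):=1$ if $|X|\neq|X'|$, and we let
$$W(\bP,\bP'):=\inf\big\{\bE\,\sd(X,X')\ :\ X\text{ has law }\bP,\ X'\text{ has law }\bP'\big\}.$$
Convergence for $W$ is the narrow convergence of all the $\bP_n$, that is, the notion used in~\cite{DLN}. We recall that $\cC(\mu)$ is attained whenever it is finite~\cite[Thm.~2.13]{DLN}.

\subsection{The main result}

\begin{theorem}[Universality of subsystems]\label{thm:main}
Let $d\geq2$ and $s>0$. Let $K\subset\R^d$ be compact and $U\subset\R^d\setminus K$ be open, both non-empty. Let $\rho\geq0$ be a finite measure on $K$ with $\rho(\{x\})<1$ for all $x$, and let $\bP\in\PiGC(\rho)$ be simple.

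For every $\eps>0$ there exists a function $\sigma\geq0$ with $\sqrt\sigma\in C^\infty_c(U)$, such that $N:=\rho(K)+\int\sigma$ is an integer, $\cC_N(\rho+\sigma)<\infty$, and
\begin{equation}
\boxed{W\big(\bQ_{|K},\bP\big)\leq\eps}
\label{eq:main}
\end{equation}
for every $\bQ\in\PiGC(\rho+\sigma)$ satisfying
\begin{equation}
\bQ(\bc)\leq\cC_N(\rho+\sigma)+\frac1\eps.
\label{eq:almost}
\end{equation}
In particular, \eqref{eq:main} holds for all the minimizers of $\cC(\rho+\sigma)$ and of $\cC_N(\rho+\sigma)$.
\end{theorem}

Localizations of optimal plans are simple. At fixed $\rho$, their closure is therefore the same as that of all the simple elements of $\PiGC(\rho)$. The mass and the maximum of our $\sigma$ are very large, a point to which we return in Section~\ref{sec:Coulomb}.

\begin{example}[Constant density in a ball]
Let $K$ be a ball and $\rho=\1_K$. We can take for $\bP$ the Poisson state $\bP_n=e^{-|K|}\rho^{\otimes n}/n!$. We can also take, for an integer $M\geq|K|$,
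$$\bP_0=1-\frac{|K|}M,\qquad \bP_M=\frac{|K|}M\left(\frac\rho{|K|}\right)^{\otimes M}.$$
The cost of this state and the variance of its number of particles tend to infinity with $M$. Both are lower semi-continuous on $\PiGC(\rho)$, hence both are unbounded among the localizations of optimal plans of density one in $K$. Moreover, for $\eps<|K|/M$ the optimal plans have $M$ points in $K$ with positive probability. Thus the distance between the particles cannot be bounded from below in terms of the local density either.
\end{example}

\begin{remark}[On the assumptions]
The theorem is false for $d=1$. If $K$ and $U$ are disjoint intervals and $\rho$ has no atom, the localization of the optimal plan is the unique minimizer for $\cC(\rho)$, whatever $\sigma$ is~\cite[Thm.~5.1 and Rmk.~5.3]{DLN}. The error in~\eqref{eq:main} cannot be removed in general. Indeed, the number of particles in an optimal plan is bounded~\cite[Thm.~3.9]{DLN}, which excludes the Poisson state.
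\end{remark}

\begin{remark}[Quantum electrons]
Let $d=3$, $s=1$ and $\sqrt\rho\in H^1(\R^3)$. The lowest expectation of $-\hbar^2\Delta+c_N$ among the $N$-electron states of density $\rho+\sigma$ tends to $\cC_N(\rho+\sigma)$ when $\hbar\to0$~\cite{CFK18,Lewin}. For small $\hbar$, the law of the positions in any minimizer thus satisfies~\eqref{eq:almost}, and hence~\eqref{eq:main}.
\end{remark}

Here is the idea of the proof. We approximate $\bP$ by finitely many configurations $X_1,...,X_m$ with probabilities $p_1,...,p_m$. We then build in $U$ a system with only $m$ states of low energy $Y_1,...,Y_m$. These occupy disjoint sets of sites, so that the density $\sum_jp_jY_j$ forces $Y_j$ to occur with probability close to $p_j$. At fixed density, adding a one-particle potential to the cost has no effect. It is therefore enough that the potentials $V_{Y_j}$ have deep wells exactly at $X_j$ \emph{after one and the same function has been added to all of them}.

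\section{Potential wells created from the outside}\label{sec:wells}

In this section and the next one, $K$ is a non-empty compact set and $U_0$ is an open ball whose closure does not meet $K$. We denote by $\cV$ the closure in $C^0(K)$ of the space of the potentials $V_Y$, where $Y$ is a finitely supported signed measure on $U_0$ of total mass zero.

For $s=d-2$ the functions of $\cV$ are harmonic inside $K$, and have no wells at all. The next lemma says that a single translate of $\cV$ nevertheless contains wells at every separated configuration. We use the convention $\dist(x,\emptyset)=1$.

\begin{lemma}[Wells at prescribed points]\label{lem:wells}
Let $d\geq2$, $s>0$ and $\delta>0$. There exists $\psi\in C^0(K)$ such that, for every $\delta$-separated set $X\subset K$, one can find $u_X\in\psi+\cV$ with
\begin{equation}
u_X=0\ \text{ on }X,\qquad u_X\geq\dist(\cdot,X)^2\ \text{ on }K.
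\label{eq:wells}
\end{equation}
\end{lemma}

The proof uses Calder\'on's harmonic exponentials~\cite{Calderon}. Divided by $e^{\lambda|z|^2}$, they become Gaussian bumps in modulus, like the reproducing kernels of the Bargmann--Fock space.

\begin{proof}
We take the center of $U_0$ as the origin. The inversion $x^*=x/|x|^2$ is a bi-Lipschitz map from $K$ onto a compact set $K^*\subset\R^d\setminus\{0\}$.

\medskip
\noindent\textsl{Step 1: Multipoles.} For every multi-index $\alpha\neq0$, the function $\partial^\alpha_y|x-y|^{-s}|_{y=0}$ is a uniform limit of finite differences, hence it belongs to $\cV$. If $\xi\in\mathbb C^d$ satisfies $\xi\cdot\xi=\sum_j\xi_j^2=0$, an induction gives
$$(\xi\cdot\nabla_y)^k|x-y|^{-s}\Big|_{y=0}=s(s+2)\cdots(s+2k-2)\,\frac{(\xi\cdot x^*)^k}{|x|^s},\qquad k\geq1.$$
Summing power series, we find that
\begin{equation}
|x|^{-s}\Re F(\xi\cdot x^*)\in\cV\quad\text{for every entire $F$ with $F(0)=0$.}
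\label{eq:entire}
\end{equation}

\medskip
\noindent\textsl{Step 2: Interpolation.} Let $X\neq\emptyset$ be $\delta$-separated and $X^*=\{a_1,...,a_n\}$. We have $n\leq M$ and $|a_j-a_k|\geq\delta^*$ for $j\neq k$, where $M$ and $\delta^*>0$ only depend on $K$ and $\delta$. Let $e_j:=a_j/|a_j|$ and let $\Pi_j$ be the orthogonal projection onto $e_j^\perp$. There are a constant $\theta=\theta(d,M)\in(0,1]$ and unit vectors $e_j'\in e_j^\perp$ such that
$$|e'_j\cdot(a_k-a_j)|\geq\theta\,|\Pi_j(a_k-a_j)|\qquad\text{for all $k$.}$$
Indeed, for $\theta$ small each $k$ excludes a proportion less than $1/M$ of the unit sphere of $e_j^\perp$. The linear form $\zeta_j(z):=(e_j+ie_j')\cdot z$ then satisfies
$$|\zeta_j(z)|\leq|z|,\qquad\zeta_j(a_j)=|a_j|,\qquad|\zeta_j(a_k)-\zeta_j(a_j)|\geq\theta\delta^*\quad(k\neq j).$$
We define
$$L_j(z):=\prod_{k\neq j}\frac{\zeta_j(z)-\zeta_j(a_k)}{\zeta_j(a_j)-\zeta_j(a_k)},\qquad g_j:=3L_j^2-2L_j^3.$$
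Then $g_j(a_k)=\delta_{jk}$, and $\nabla g_j=6L_j(1-L_j)\nabla L_j$ vanishes at all the $a_k$. On a fixed ball containing $K^*$, the second derivatives of $g_j$ are bounded independently of $X$. Taylor's formula at the point of $X^*$ closest to $z$ gives
\begin{equation}
\sum_{j=1}^n|g_j(z)|\leq1+C_0\dist(z,X^*)^2\qquad\text{on }K^*,
\label{eq:Hermite}
\end{equation}
with $C_0$ independent of $X$.

\medskip
\noindent\textsl{Step 3: Conclusion.} Let $\lambda:=C_0+1$ and
$$h_X(z):=\Re\sum_{j=1}^n\zeta_j(z)\,g_j(z)\,e^{\lambda(2|a_j|\zeta_j(z)-|a_j|^2)}.$$
The $j$th term is an entire function of $\zeta_j(z)$ which vanishes at zero. Hence $|x|^{-s}h_X(x^*)\in\cV$ by~\eqref{eq:entire}. The real part of the exponent is $\lambda(|z|^2-|z-a_j|^2)$. Using~\eqref{eq:Hermite} and $1+t\leq e^t$, we obtain
$$h_X(z)\leq|z|\,e^{\lambda|z|^2}e^{-\dist(z,X^*)^2}\quad\text{on }K^*,\qquad h_X(a_j)=|a_j|\,e^{\lambda|a_j|^2}.$$
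We finally take
$$\psi(x):=C_1|x|^{-s}\,|x^*|\,e^{\lambda|x^*|^2},\qquad u_X(x):=\psi(x)-C_1|x|^{-s}h_X(x^*),$$
and $u_\emptyset:=\psi$. For $X\neq\emptyset$ the function $u_X$ vanishes on $X$ and is at least $\psi(x)(1-e^{-\dist(x^*,X^*)^2})$. Since $K^*$ is bounded and the inversion is bi-Lipschitz, \eqref{eq:wells} holds for a large enough $C_1$, independent of $X$.
\end{proof}

\section{Strictly correlated particles on a curve}\label{sec:curve}

We now construct the environment. On a line, the optimal configurations for a convex repulsion are interlaced~\cite{Hubbard,Seidl,CDD,DLN}. We place $m$ such configurations $Y_1,...,Y_m$ along a curve, with a spacing of order $1/n$. A defect in this crystal costs an energy of order $n^s$. On the other hand, one goes from $Y_1$ to $Y_j$ by moving $n$ charges over a distance of order $1/n$, which creates a line of dipoles with a potential of order one. The strength of the dipoles is limited by the interlacing, but in dimension $d\geq2$ the curve can pass as many times as we wish near the same place.

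\begin{theorem}[An environment with $m$ states]\label{thm:switch}
Let $d\geq2$, $s>0$ and $m\geq2$. Let $u_1,...,u_m\in C^0(K)$ be such that $u_j-u_1\in\cV$ for all $j$, and let $\eta,\Gamma>0$. Then there exist
\begin{itemize}
\item disjoint sets $Y_1,...,Y_m\subset U_0$ of the same cardinality $n\geq1$, whose union we call $S$,
\item functions $\tilde u_j\in C^0(K)$ with $\|\tilde u_j-u_j\|_{C^0(K)}\leq\eta$,
\item a function $v\in C^0(K\cup S)$ and a constant $\beta$,
\end{itemize}
such that $H(Z):=c(Z)+Z(v)+\beta$ satisfies, for every configuration $X$ in $K$,
\begin{align}
H(X+Y_j)&=c(X)+X(\tilde u_j)&&\text{for $j=1,...,m$,}\label{eq:good}\\
H(X+Y)&\geq\Gamma\,(1+|X|)&&\text{for all the other sets $Y\subset S$.}\label{eq:bad}
\end{align}
\end{theorem}

We will use the decomposition of Fefferman and de la Llave~\cite{FL,HS}. Let $\nu$ be the measure $\kappa_{d,s}\,r^{-d-s-1}\rd z\,\rd r$ on the closed balls $B$ of center $z$ and radius $r$. For $x\neq y$, the measure of the balls containing both points is positive and finite. It is invariant under isometries and homogeneous of degree $-s$, so it equals $|x-y|^{-s}$ for the right choice of $\kappa_{d,s}$. Therefore
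\begin{equation}
c(Z)=\frac12\int Z(B)\big(Z(B)-1\big)\,\rd\nu(B),\qquad V_Z(x)=\int_{B\ni x}Z(B)\,\rd\nu(B).
\label{eq:FL}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
We proceed in five steps.

\medskip
\noindent\textsl{Step 1: The curve.} We claim that there are an injective polynomial curve $\gamma:[0,1]\to U_0$ with $\gamma'$ nowhere zero, and continuous functions $b_j$ on $[0,1]$ with $b_1=0$ and $|b_j|\leq1/(4m)$, such that $f_x(t):=|x-\gamma(t)|^{-s}$ satisfies
\begin{equation}
\max_{x\in K}|f_x(1)-f_x(0)|<\frac\eta2,\qquad\max_{x\in K}\left|\int_0^1b_jf_x'\,\rd t-(u_j-u_1)(x)\right|<\frac\eta2.
\label{eq:curve}
\end{equation}

By definition of $\cV$, for $j\geq2$ the function $u_j-u_1$ is at a distance less than $\eta/2$ from a finite sum of terms of the form
$$q\big(|x-z'|^{-s}-|x-z|^{-s}\big),\qquad q\in\R,\quad z,z'\in U_0.$$
After cutting each term into equal parts, we have $|q|\leq1/(4m)$. After moving the points slightly, they are all distinct, including for different $j$. We list all the pairs $(z,z')$ as $(z_{2k-1},z_{2k})$ with $k=1,...,P$. We add two more distinct points $z_0,z_{2P+1}\in U_0$, so close to each other that their potentials differ by less than $\eta/2$ on $K$.

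There is a smooth embedded arc $\gamma$ in $U_0$ which visits $z_0,...,z_{2P+1}$ at some times $0=t_0<\cdots<t_{2P+1}=1$. To see this, identify $U_0$ with $\R^d$ by a diffeomorphism for which the points have distinct first coordinates. A shear $x_2\mapsto x_2+\varphi(x_1)$, with $\varphi$ a polynomial, makes the second coordinate of $z_k$ equal to $k$. The points can then be interpolated by a graph over the second axis. This is where $d\geq2$ is needed.

We let $b_j$ be equal to the coefficient $q$ of the $k$th pair on $[t_{2k-1},t_{2k}]$ if this pair comes from $u_j-u_1$, and to zero elsewhere. Then~\eqref{eq:curve} holds. It still holds after approximating $b_j$ in $L^1$ by a continuous function with the same bound, and $\gamma$ in $C^1$ by a polynomial. Since embeddings into $U_0$ form an open set for the $C^1$ topology, the claim is proved.

From now on $\gamma$ is fixed and $n$ is large. We denote by $C$ and $\kappa$ positive constants which do not depend on $n$, $X$ or $Y$.

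\medskip
\noindent\textsl{Step 2: The sites.} For $k=0,...,n-1$ and $j=1,...,m$ we define
$$t_{k,j}:=\frac1n\left(k+\frac{j-1/2}m+b_j\Big(\frac kn\Big)\right)\in(0,1),\qquad Y_j:=\{\gamma(t_{k,j})\}_{k=0}^{n-1}.$$
The $t_{k,j}$ increase in the lexicographic order, with gaps between $1/(2mn)$ and $3/(2mn)$. Along the curve, the points of $S$ thus belong in turn to $Y_1,...,Y_m,Y_1,...,Y_m$, and so on. By Taylor's formula and the convergence of Riemann sums,
$$V_{Y_j}(x)-V_{Y_1}(x)\underset{n\to\infty}\longrightarrow\int_0^1\left(\frac{j-1}m+b_j(t)\right)f_x'(t)\,\rd t$$
uniformly on $K$. By~\eqref{eq:curve}, the functions
\begin{equation}
\tilde u_j:=u_1+V_{Y_j}-V_{Y_1}
\label{eq:utilde}
\end{equation}
satisfy $\|\tilde u_j-u_j\|_{C^0(K)}\leq\eta$ for $n$ large.

\medskip
\noindent\textsl{Step 3: Counting points in balls.} Let $D$ be the degree of $\gamma$. For any ball $B$, the set $\gamma^{-1}(B)$ is a sublevel set of the polynomial $|\gamma(t)-z|^2$, hence a union of at most $D$ intervals.

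We next choose $\ell>0$ so that, for every ball $B$ of radius at most $\ell$, the set $\gamma^{-1}(B)$ is an interval (possibly empty) and $B$ does not meet both $K$ and $U_0$. Such balls will be called \emph{small}. This is possible because $\gamma$ is bi-Lipschitz. If $\gamma(t),\gamma(t')\in B$, then $|t-t'|\leq C\ell$ and $|\gamma-z|\leq C\ell$ between $t$ and $t'$. For $\ell$ small we have there
$$\frac12\frac{\rd^2}{\rd t^2}|\gamma-z|^2=|\gamma'|^2+(\gamma-z)\cdot\gamma''>0,$$
and by convexity the whole arc lies in $B$.

The numbers of points of the different $Y_j$ on an arc differ by at most one. With $k_B:=\min_jY_j(B)$ we thus have
\begin{equation}
0\leq Y_j(B)-k_B\leq\begin{cases}D&\text{for all $B$,}\\1&\text{for small $B$.}\end{cases}
\label{eq:count}
\end{equation}

\medskip
\noindent\textsl{Step 4: Definition of $H$.} We let $k_B':=k_B=1$ if $Y_j(B)=1$ for all $j$, and $k'_B:=k_B+1$ otherwise. We introduce
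\begin{equation}
\cE(Z):=\frac12\int\big(Z(B)-k_B\big)\big(Z(B)-k'_B\big)\,\rd\nu(B).
\label{eq:E}
\end{equation}
The integrand is non-negative, since no integer lies strictly between $k_B$ and $k_B'$. Expanding it and using~\eqref{eq:FL}, we find $\cE(Z)=c(Z)+Z(v_0)+\beta$ with
$$v_0(x):=-\frac12\int_{B\ni x}(k_B+k'_B-1)\,\rd\nu(B),\qquad\beta:=\frac12\int k_Bk'_B\,\rd\nu(B).$$
These two integrands are bounded and vanish when $k_B=0$. The balls with $k_B\geq1$ contain at least two points of $S$, hence have finite total measure. Thus $\beta$ is finite and $v_0$ is continuous, by dominated convergence.

For $Z=Y_j$, the integrand in~\eqref{eq:E} vanishes on the small balls by~\eqref{eq:count}, as well as on the balls that miss $U_0$. The remaining balls have a finite measure independent of $n$, and the integrand is at most $D^2$ there. Hence
\begin{equation}
0\leq\cE(Y_j)\leq C.
\label{eq:EY}
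\end{equation}
Similarly, for $x\in K$ we have
$$w(x):=V_{Y_1}(x)+v_0(x)=\int_{B\ni x}\left(Y_1(B)-\frac{k_B+k'_B-1}2\right)\rd\nu(B).$$
The integrand lies in $[0,D]$ and vanishes on the small balls containing $x$, because those miss $S$. This gives
\begin{equation}
0\leq w\leq C\qquad\text{on }K.
\label{eq:w}
\end{equation}
We pick one point $y_j$ in each $Y_j$ and define $v:=v_0+u_1-w$ on $K$ and $v:=v_0-\sum_j\cE(Y_j)\1_{\{y_j\}}$ on $S$. In other words,
$$H(X+Y)=\cE(X+Y)+X(u_1-w)-\sum_{j=1}^m\cE(Y_j)\,\1(y_j\in Y).$$
Since $\cE(X+Y_j)=c(X)+X(V_{Y_j}+v_0)+\cE(Y_j)$, the identity~\eqref{eq:good} follows from~\eqref{eq:utilde}. From~\eqref{eq:EY} and~\eqref{eq:w} we also get, for all $Y\subset S$,
\begin{equation}
H(X+Y)\geq\cE(X+Y)-C(1+|X|).
\label{eq:HE}
\end{equation}

\medskip
\noindent\textsl{Step 5: The cost of a defect.} Let $Y\subset S$ be different from all the $Y_j$. We bound $\cE(X+Y)$ from below by keeping two disjoint families of small balls in~\eqref{eq:E}.

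On the small balls that meet $K$, the integrand is $X(B)(X(B)-1)$. Two points at a distance at most $\ell$ lie together in a set of small balls of measure at least $\kappa$. We split $K$ into finitely many sets of diameter at most $\ell$ and count the pairs of points of $X$ in each of them. By the Cauchy--Schwarz inequality, this first family contributes at least $\kappa|X|^2-C|X|$.

Let us call \emph{window} a set of $m$ consecutive points of $S$. If $Y$ had exactly one point in each window, its indicator function would be $m$-periodic along the curve and $Y$ would be one of the $Y_j$. So there is a window $I$ with $|Y\cap I|\neq1$. For a small ball with $B\cap S=I$, we have $k_B=k'_B=1$ and $X(B)=0$. The integrand is then $(|Y\cap I|-1)^2\geq1$.

It remains to estimate the measure of these balls. Let $t\pm\tau$ be the parameters of the two ends of $I$, so that $\tau\leq1/n$. Let $a:=|\gamma'(t)|$ and $h:=a/(16mn)$. The ends of $I$ are at the distance $a\tau+O(n^{-2})$ from $\gamma(t)$. The points of $S$ just before and just after $I$, when they exist, are at a distance at least $a\tau+8h-O(n^{-2})$. For $n$ large, a ball with
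$$|z-\gamma(t)|\leq h,\qquad a\tau+3h\leq r\leq a\tau+5h$$
is therefore small, contains the ends of $I$, and misses their outer neighbors. As $\gamma^{-1}(B)$ is an interval, it satisfies $B\cap S=I$. Since $h\geq\kappa/n$ and $r\leq C/n$, these balls have a measure at least $\kappa\,n^{-d-1}n^{d+s+1}=\kappa n^s$.

Inserting the two contributions in~\eqref{eq:HE}, we arrive at
$$H(X+Y)\geq\kappa n^s+\kappa|X|^2-C(1+|X|).$$
This implies~\eqref{eq:bad} for $n$ large enough.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

To apply Lemma~\ref{lem:wells} we have to separate the points, without changing the density. We use the vacuum for this purpose, as in the proof of~\cite[Thm.~3.4]{DLN}.

\begin{lemma}[Separation at fixed density]\label{lem:separation}
Let $\rho$ and $\bP$ be as in Theorem~\ref{thm:main}. For every $\eps>0$ there exist $\delta>0$ and $\bP'\in\PiGC(\rho)$, concentrated on $\delta$-separated sets, such that $W(\bP,\bP')\leq\eps$.
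\end{lemma}

\begin{proof}
Let $\bG$ be the law of a Poisson process whose density is the diffuse part of $\rho$, to which each atom $x$ is added independently with probability $\rho(\{x\})$. It is simple and has density $\rho$. We have $\bG_0>0$ because the masses of the atoms are summable and less than one. For $t\in(0,1)$, the probability $\tilde\bP:=(1-t)\bP+t\bG$ has the same three properties, and $W(\bP,\tilde\bP)\leq t$.

Let $F_\delta$ be the set of the configurations which are not $\delta$-separated, and $\rho_\delta:=\int_{F_\delta}X\,\rd\tilde\bP(X)$. We have $\tilde\bP(F_\delta)\leq\rho_\delta(K)\to0$ when $\delta\to0$, by dominated convergence. We break these configurations into single points, and take the missing probability from the empty configuration:
$$\bP':=\1_{F_\delta^c}\,\tilde\bP+\int_K\delta_{\{x\}}\,\rd\rho_\delta(x)-\big(\rho_\delta(K)-\tilde\bP(F_\delta)\big)\,\delta_\emptyset.$$
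As soon as $\rho_\delta(K)\leq\tilde\bP_0$, this is a probability of density $\rho$. It has a mass at least $1-\rho_\delta(K)$ in common with $\tilde\bP$. Hence $W(\bP,\bP')\leq t+\rho_\delta(K)$, and we choose first $t$ and then $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first construct a finitely supported environment, and smooth it at the end.

\medskip
\noindent\textsl{Step 1: Fixing the number of particles.} We apply Lemma~\ref{lem:separation} with $\eps/4$. The resulting configurations $X$ have at most $M$ points, for some $M\geq1$. We choose an open ball $U_0$ with $\overline{U_0}\subset U$ and distinct points $R_1,...,R_M\in U\setminus\overline{U_0}$, and we complete each $X$ into $X\cup\{R_1,...,R_{M-|X|}\}$. This defines a probability $\hat\bP$ on the compact set $\hat K:=K\cup\{R_1,...,R_M\}$, with
$$W(\hat\bP_{|K},\bP)\leq\eps/4.$$
Its density is $\rho+\rho_R$, where $\rho_R$ is carried by the $R_k$. After decreasing $\delta$, it is concentrated on the compact set $\cT$ of the $\delta$-separated subsets of $\hat K$ with exactly $M$ points. We let
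$$E:=\hat\bP(\bc)+2+\frac1\eps<\infty.$$
We fix $r>0$, smaller than $1$, than $\delta/2$ and than all the $\dist(R_k,K)$, such that
\begin{equation}
2r+4Er+2E(2r)^s\leq\frac\eps4.
\label{eq:r}
\end{equation}
For configurations in $\hat K$, the bound $\sd(X,X')\leq r$ implies $\sd(X_{|K},X'_{|K})\leq r$.

\medskip
\noindent\textsl{Step 2: The environment and a trial state.} Let $u_X$ be the functions given by Lemma~\ref{lem:wells} for $\hat K$, $U_0$ and $\delta$. For $X\in\cT$, the set
$$\big\{X'\in\cT\ :\ \sd(X,X')<r,\quad X'(u_X)<r^3\big\}$$
is an open neighborhood of $X$. We cover $\cT$ with $m\geq2$ such neighborhoods, of centers $X_1,...,X_m$ (repetitions are allowed). We take a Borel partition $\cT=\bigcup_j\cT_j$ with $\cT_j$ included in the $j$th one, and let $p_j:=\hat\bP(\cT_j)$. The probability $\bP^r:=\sum_jp_j\delta_{X_j}$ satisfies
\begin{equation}
W(\bP^r_{|K},\hat\bP_{|K})\leq r.
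\label{eq:discrete}
\end{equation}

We now apply Theorem~\ref{thm:switch} on $\hat K$ with $\eta=1/(2M)$, $\Gamma=1/r$ and $u_j=r^{-3}u_{X_j}+\eta$. We obtain
\begin{equation}
r^{-3}\dist(\cdot,X_j)^2\leq\tilde u_j\leq r^{-3}u_{X_j}+\frac1M.
\label{eq:sandwich}
\end{equation}
Let
$$\sigma_0:=\rho_R+\sum_{j=1}^mp_jY_j,\qquad N:=M+n.$$
Our trial state $\bQ^0$ is obtained by drawing $X$ from $\hat\bP$ and adding $Y_j$ when $X\in\cT_j$. It has exactly $N$ particles and its density is $\rho+\sigma_0$. By~\eqref{eq:good} and~\eqref{eq:sandwich}, the mean of $H$ in this state is at most $\hat\bP(\bc)+2$.

\medskip
\noindent\textsl{Step 3: States of low cost.} We prove that
\begin{equation}
\bQ\in\PiGC(\rho+\sigma_0),\quad\bQ(\bc)\leq\bQ^0(\bc)+\frac1\eps\quad\Longrightarrow\quad W(\bQ_{|K},\bP)\leq\frac\eps2.
\label{eq:atomic}
\end{equation}
Such a $\bQ$ is the law of $X+Y$ with $X\subset\hat K$ and $Y\subset S$. The mean of $H-c$ only depends on the density, so $\bE\,H(X+Y)\leq E$. Let $G$ be the event that $Y$ is one of the $Y_j$, and call $J$ its index. By~\eqref{eq:good}, \eqref{eq:bad} and~\eqref{eq:sandwich},
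\begin{equation}
\bE\Big[\1_G\Big(c(X)+\frac1{r^3}\sum_{x\in X}\dist(x,X_J)^2\Big)\Big]+\frac1r\,\bE\big[\1_{G^c}(1+|X|)\big]\leq E.
\label{eq:budget}
\end{equation}

On $G$ we consider the $M$ disjoint open balls of radius $r$ centered on $X_J$. Let $n_{\rm out}$ be the number of points of $X$ outside of these balls, $n_{\rm emp}$ the number of empty balls, and $n_{\rm exc}$ the sum of $(X(B)-1)_+$ over the balls. We set the three numbers to zero on $G^c$. There are at least $n_{\rm exc}$ pairs of points of $X$ at a distance less than $2r$, hence~\eqref{eq:budget} gives
$$\bQ(G^c)\leq Er,\qquad\bE\,n_{\rm out}\leq Er,\qquad\bE\,n_{\rm exc}\leq E(2r)^s.$$
The empty balls are controlled by the density constraint. On $G$ we have $n_{\rm emp}=M-|X|+n_{\rm out}+n_{\rm exc}$. Since $\bE|X|=M$,
$$\bE\big[\1_G(M-|X|)\big]=\bE\big[\1_{G^c}(|X|-M)\big]\leq Er,$$
and thus $\bE\,n_{\rm emp}\leq2Er+E(2r)^s$. Outside of an event of probability at most $4Er+2E(2r)^s$, we are therefore on $G$ with exactly one point in each ball and none elsewhere. There we have $\sd(X,X_J)\leq r$.

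Each point of $Y_j$ is occupied with probability $p_j$, so that $\bQ(Y=Y_j)\leq p_j$. Using an additional random variable, we can then extend $J$ to $G^c$ in such a way that its law is exactly $(p_j)$. The pair $(X,X_J)$ provides a coupling, which shows that
$$W(\bQ_{|K},\bP^r_{|K})\leq r+4Er+2E(2r)^s.$$
Together with~\eqref{eq:r}, \eqref{eq:discrete} and Step~1, this proves~\eqref{eq:atomic}.

\medskip
\noindent\textsl{Step 4: Smoothing.} Let $0\leq\chi\in C_c^\infty(\R^d)$ with $\int\chi^2=1$, let $\chi_\tau:=\tau^{-d/2}\chi(\cdot/\tau)$, and $\sigma_\tau:=\sigma_0*\chi_\tau^2$. For $\tau$ small, $\sigma_\tau$ is a sum of disjoint bumps contained in a fixed compact set $K_1\subset U$, and $\sqrt{\sigma_\tau}\in C^\infty_c(U)$. We move each particle of $\bQ^0$ located in $U$ by an independent vector of law $\chi_\tau^2$. This gives an $N$-particle state of density $\rho+\sigma_\tau$. As the configurations of $\bQ^0$ are uniformly separated, we get
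$$\limsup_{\tau\to0}\cC_N(\rho+\sigma_\tau)\leq\bQ^0(\bc)<\infty.$$

We claim that $\sigma=\sigma_\tau$ has the required property for $\tau$ small. If not, there are states $\bQ^\tau\in\PiGC(\rho+\sigma_\tau)$ satisfying~\eqref{eq:almost} but not~\eqref{eq:main}, along a sequence $\tau\to0$. They live on the compact set $K\cup K_1$, where $c(Z)\geq\kappa|Z|(|Z|-1)$. The second moment of $|Z|$ is thus bounded. Hence a subsequence converges narrowly to some $\bQ$, and the densities pass to the limit: $\bQ\in\PiGC(\rho+\sigma_0)$. By lower semi-continuity, $\bQ(\bc)\leq\bQ^0(\bc)+1/\eps$. The map $Z\mapsto Z_{|K}$ is continuous since $K$ and $K_1$ are disjoint compact sets. We conclude that $W(\bQ_{|K},\bP)\geq\eps$, which contradicts~\eqref{eq:atomic}.
\end{proof}

\section{The case of finitely many points}\label{sec:finite}

\subsection{Exact realization}
On a finite set the same two ingredients provide an explicit dual potential, and no approximation is needed.

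\begin{theorem}[Exact realization]\label{thm:finite}
Let $d\geq2$ and $s>0$. Let $K\subset\R^d$ be finite and $U\subset\R^d\setminus K$ be open, both non-empty. Let $\bP$ be any probability on the subsets of $K$, and $\rho$ its density. There exists a finitely supported measure $\sigma\geq0$ on $U$ such that $\cC(\rho+\sigma)$ is finite and has a unique minimizer $\bQ$, which satisfies
$$\bQ_{|K}=\bP.$$
One can require in addition either that the number of particles in $U$ is deterministic, or that the total number of particles is.
\end{theorem}

This is reminiscent of the universal spin models of De las Cuevas and Cubitt~\cite{DC}, in which auxiliary spins are used to reproduce any given system. There the couplings are adjusted one by one. Here all the pairs interact through~\eqref{eq:Riesz} and we can only choose the density.

\begin{proof}
We write $\bP=\sum_{j=1}^mp_j\delta_{X_j}$ with $m\geq2$, allowing repetitions. We choose $\delta\in(0,1]$ such that $K$ is $\delta$-separated, an open ball $U_0$ with $\overline{U_0}\subset U$, and any $\Gamma>0$. We apply Lemma~\ref{lem:wells}, and then Theorem~\ref{thm:switch} with $\eta=1$ and
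$$u_j:=\big(c(K)+\Gamma+1\big)\left(\frac2{\delta^2}\,u_{X_j}-1\right).$$
We find $\tilde u_j\leq-c(K)-\Gamma$ on $X_j$ and $\tilde u_j\geq c(K)+\Gamma$ on $K\setminus X_j$. Let $e_j:=c(X_j)+X_j(\tilde u_j)$. Since $0\leq c\leq c(K)$ on the subsets of $K$, we have $e_j\leq0$ and
$$c(X)+X(\tilde u_j)\geq e_j+\Gamma\qquad\text{for all $X\subset K$ with $X\neq X_j$.}$$
We pick $y_j\in Y_j$ and let $H'(Z):=H(Z)-\sum_je_j\1(y_j\in Z)\geq H(Z)$. By~\eqref{eq:good} and~\eqref{eq:bad},
\begin{equation}
H'(X_j+Y_j)=0,\qquad H'\geq\Gamma\ \text{ on all the other subsets of $K\cup S$.}
\label{eq:certificate}
\end{equation}

Let $\sigma:=\sum_jp_jY_j$ and $\bQ:=\sum_jp_j\delta_{X_j+Y_j}\in\PiGC(\rho+\sigma)$. The mean of $H'-c$ only depends on the density. Thus any $\bQ'\in\PiGC(\rho+\sigma)$ of finite cost satisfies
$$\bQ'(\bc)-\bQ(\bc)=\int H'\,\rd\bQ'\geq0,$$
with equality only if it is concentrated on the $X_j+Y_j$. In that case the density at $y_j$ forces the weight of $X_j+Y_j$ to be $p_j$. Hence $\bQ$ is the unique minimizer. Its localization to $K$ is $\bP$, and it has exactly $n$ particles in $U$.

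To fix the total number instead, we first complete the configurations with points $R_k\in U$ as in Step~1 of the proof of Theorem~\ref{thm:main}. We then apply the above to $\hat K$ and $U\setminus\hat K$.
\end{proof}

\subsection{The number of particles}
For $s=1$, the sets $\{(6^k\pm2^k)/2\}$ are shown in~\cite[Thm.~3.16]{DLN} to be supports in $n$ of optimal plans. We can now describe all the possible supports up to a translation, for every $s>0$. Likewise, the classical ground state energy can follow any pattern on a finite range of particle numbers.

\begin{corollary}[Arbitrary laws and arbitrary energies]\label{cor:number}
Let $d\geq2$, $s>0$ and $M\geq1$.

\smallskip
\noindent$(i)$ For every probability vector $(p_0,...,p_M)$ there exist $n\in\N$ and a finitely supported measure $\mu$ such that $\cC(\mu)$ has a unique minimizer, which has $n+k$ particles with probability $p_k$ for $k=0,...,M$.

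\smallskip
\noindent$(ii)$ For all $\lambda_0,...,\lambda_M\in\R$ there exist $n\in\N$, a finite set $\Omega\subset\R^d$, a potential $V:\Omega\to\R$ and a constant $\beta$ such that
$$\min_{Z\subset\Omega,\ |Z|=n+k}\big\{c(Z)+Z(V)\big\}=\lambda_k-\beta,\qquad k=0,...,M.$$
\end{corollary}

The integer $n$ is large, so there is no conflict with the estimates on the support in~\cite[Sec.~3]{DLN}.

\begin{proof}
We take a set $K$ of $M$ points and subsets $X_0,...,X_M$ with $|X_k|=k$. Part $(i)$ is Theorem~\ref{thm:finite} for $\bP=\sum_kp_k\delta_{X_k}$, with a deterministic number of particles in $U$. For $(ii)$ we use~\eqref{eq:certificate} with $\Omega=K\cup S$ and $\Gamma>2\sum_k|\lambda_k|$. The function $H'(Z)+\sum_k\lambda_k\1(y_k\in Z)$ has the form $c(Z)+Z(V)+\beta$. It equals $\lambda_k$ at $X_k+Y_k$, which has $n+k$ points, and it exceeds $\max_k|\lambda_k|$ on all the other sets.
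\end{proof}

\section{Size of the environment for the Coulomb cost}\label{sec:Coulomb}

We finally show that a remote environment has to be large in order to have an effect. In this section $s=1$ and the dimension is arbitrary.

\begin{theorem}[Almost optimal subsystems]\label{thm:local}
Let $s=1$ and let $\bQ$ be a minimizer for $\cC(\mu)<\infty$. For every $a>0$ there exists an open ball $A$, with $\{|x|\leq a/2\}\subset A\subset\{|x|<2a\}$, such that
\begin{equation}
0\leq\bQ_{|A}(\bc)-\cC(\mu\1_A)\leq C_d\,a\int_{\R^d}\frac{\rd\mu(x)}{a^2+|x|^2}.
\label{eq:local}
\end{equation}
The constant $C_d$ only depends on the dimension.
\end{theorem}

Comparisons between a transport problem and its localizations, averaged over a tiling of the whole space, are central in~\cite{LLS,CP}. In~\eqref{eq:local} the position of the subsystem is prescribed. The proof is a conformal variant of the averaging over hyperplanes of~\cite{FKN}, which was applied to optimal plans in~\cite[Thm.~3.15]{DLN}.

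\begin{proof}
Let $Z$ have law $\bQ$ and let $\mu_2:=\bE\sum_{j\neq k}\delta_{(z_j,z_k)}$. This measure does not charge the diagonal, since the cost is finite. For a Borel set $A$ we let
$$I(A):=\iint_{A\times A^c}\frac{\rd\mu(x)\,\rd\mu(y)}{|x-y|}-\iint_{A\times A^c}\frac{\rd\mu_2(x,y)}{|x-y|}.$$
The second integral is finite and equals $\bQ(\bc)-\bQ_{|A}(\bc)-\bQ_{|A^c}(\bc)$. We compare $\bQ$ with the independent superposition of $\bQ_{|A^c}$ and of a minimizer for $\cC(\mu\1_A)$. This gives
\begin{equation}
0\leq\bQ_{|A}(\bc)-\cC(\mu\1_A)\leq I(A).
\label{eq:cut}
\end{equation}

Next we use the inverse stereographic projection onto $\bS^d$,
$$\pi(x):=\frac{(2ax,\,|x|^2-a^2)}{a^2+|x|^2},\qquad|\pi(x)-\pi(y)|=2a\,|x-y|\,f(x)f(y),$$
where $f(x):=(a^2+|x|^2)^{-1/2}$. Let $(\omega,t)$ be uniformly distributed on $\bS^d\times(-1,1)$ and $A_{\omega,t}:=\{x:\pi(x)\cdot\omega<t\}$. The probability that $x\in A_{\omega,t}$ and $y\notin A_{\omega,t}$ equals $\kappa_d|\pi(x)-\pi(y)|$ for some $\kappa_d>0$. The average of $I(A_{\omega,t})$ is therefore at most
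$$2a\kappa_d\left(\Big(\int f\,\rd\mu\Big)^2-\bE\big[Z(f)^2\big]+\int f^2\,\rd\mu\right)\leq2a\kappa_d\int f^2\,\rd\mu.$$

The images under $\pi$ of $\{|x|\leq a/2\}$ and $\{|x|\geq2a\}$ lie within a distance $2/\sqrt5<0.9$ of the south and north poles, respectively. If $\omega_{d+1}>0.95$ and $|t|<0.05$, then $A_{\omega,t}$ is an open ball which contains the first set and misses the second. These parameters have a positive probability depending only on $d$. Since $I\geq0$, one of them satisfies $I(A_{\omega,t})\leq C_d\,a\int f^2\,\rd\mu$, and~\eqref{eq:local} follows from~\eqref{eq:cut}.
\end{proof}

\begin{corollary}[Distant environments]\label{cor:distant}
Let $s=1$ and $L\geq4R>0$. Let $\rho$ be carried by a compact set $K\subset\{|x|\leq R\}$ and $\sigma$ by $\{|x|\geq L\}$, with total mass $N:=(\rho+\sigma)(\R^d)>0$. Every minimizer $\bQ$ for $\cC(\rho+\sigma)<\infty$ satisfies
$$\bQ_{|K}(\bc)-\cC(\rho)\leq C'_d\left(\frac{\sqrt{\rho(K)\,N}}L+\frac{RN}{L^2}\right).$$
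\end{corollary}

\begin{proof}
For $2R\leq a\leq L/2$, the ball of Theorem~\ref{thm:local} satisfies $\bQ_{|A}=\bQ_{|K}$. The right side of~\eqref{eq:local} is at most $C_d(\rho(K)/a+aN/L^2)$. We take $a=\max\big(2R,\frac L2\sqrt{\rho(K)/N}\big)$.
\end{proof}

Suppose that $s=1$ and that the state $\bP$ in Theorem~\ref{thm:main} is not optimal for $\cC(\rho)$. By lower semi-continuity, the cost stays away from $\cC(\rho)$ on a neighborhood of $\bP$. For $\eps$ small, any environment at a large distance $L$ which achieves~\eqref{eq:main} must then have $N\geq\kappa L^2$, with $\kappa>0$ independent of $L$.

\begin{remark}[Bounded densities]
If $\mu$ is a function bounded by one and of integral $N$, the right side of~\eqref{eq:local} is at most $Ca\log(1+N/a^2)$ for $d=2$, and $CaN^{1/3}$ for $d=3$. For large $N$ this is negligible compared with the volume of $A$ when $a\gg\log N$ and $a\gg N^{1/6}$, respectively. On these scales, subsystems of a bounded density are almost optimal, in agreement with the local approximation proposed in~\cite{DLN}. Theorem~\ref{thm:main} shows that an assumption on the density far from the subsystem cannot be avoided in such a statement.
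\end{remark}

\begin{thebibliography}{99}

\bibitem{Ayers} P.~W. Ayers, \emph{Energy is not a convex function of particle number for $r^{-k}$ interparticle potentials with $k>\log_34$}, J. Chem. Phys. 160 (2024), 044110.

\bibitem{BCD} G.~Buttazzo, T.~Champion and L.~De~Pascale, \emph{Continuity and estimates for multimarginal optimal transportation problems with singular costs}, Appl. Math. Optim. 78 (2018), 185--200.

\bibitem{BDG} G.~Buttazzo, L.~De~Pascale and P.~Gori-Giorgi, \emph{Optimal-transport formulation of electronic density-functional theory}, Phys. Rev. A 85 (2012), 062502.

\bibitem{Calderon} A.~P. Calder\'on, \emph{On an inverse boundary value problem}, in Seminar on Numerical Analysis and its Applications to Continuum Physics, Soc. Brasil. Mat., 1980, 65--73.

\bibitem{CDD} M.~Colombo, L.~De~Pascale and S.~Di~Marino, \emph{Multimarginal optimal transport maps for one-dimensional repulsive costs}, Canad. J. Math. 67 (2015), 350--368.

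\bibitem{CDS} M.~Colombo, S.~Di~Marino and F.~Stra, \emph{Continuity of multimarginal optimal transport with repulsive cost}, SIAM J. Math. Anal. 51 (2019), 2903--2926.

\bibitem{CFK13} C.~Cotar, G.~Friesecke and C.~Kl\"uppelberg, \emph{Density functional theory and optimal transportation with Coulomb cost}, Comm. Pure Appl. Math. 66 (2013), 548--599.

\bibitem{CFK18} C.~Cotar, G.~Friesecke and C.~Kl\"uppelberg, \emph{Smoothing of transport plans with fixed marginals and rigorous semiclassical limit of the Hohenberg--Kohn functional}, Arch. Ration. Mech. Anal. 228 (2018), 891--922.

\bibitem{CP} C.~Cotar and M.~Petrache, \emph{Next-order asymptotic expansion for $N$-marginal optimal transport with Coulomb and Riesz costs}, Adv. Math. 344 (2019), 137--233.

\bibitem{Csirik} M.~A. Csirik, \emph{Quantum grand-canonical optimal transport}, arXiv:2612.48058.

\bibitem{DC} G.~De~las~Cuevas and T.~S. Cubitt, \emph{Simple universal models capture all classical spin physics}, Science 351 (2016), 1180--1183.

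\bibitem{DLN} S.~Di~Marino, M.~Lewin and L.~Nenna, \emph{Grand-canonical optimal transport}, Arch. Ration. Mech. Anal. 249 (2025); arXiv:2201.06859.

\bibitem{DLN24} S.~Di~Marino, M.~Lewin and L.~Nenna, \emph{Ground state energy is not always convex in the number of electrons}, J. Phys. Chem. A 128 (2024), 10697.

\bibitem{DSV} S.~Dipierro, O.~Savin and E.~Valdinoci, \emph{All functions are locally $s$-harmonic up to a small error}, J. Eur. Math. Soc. 19 (2017), 957--966.

\bibitem{FL} C.~Fefferman and R.~de~la~Llave, \emph{Relativistic stability of matter. I}, Rev. Mat. Iberoamericana 2 (1986), 119--213.

\bibitem{FKN} R.~L. Frank, R.~Killip and P.~T. Nam, \emph{Nonexistence of large nuclei in the liquid drop model}, Lett. Math. Phys. 106 (2016), 1033--1036.

\bibitem{GBOK} T.~Gould, A.~C. Burgess, D.~D. O'Regan and L.~Kronik, \emph{Planar counter-examples to the convexity conjecture of electronic structure theory: A step toward experimental realisation of a surprising phenomenon}, arXiv:2612.19320.

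\bibitem{HS} C.~Hainzl and R.~Seiringer, \emph{General decomposition of radial functions on $\R^n$ and applications to $N$-body quantum systems}, Lett. Math. Phys. 61 (2002), 75--84.

\bibitem{Hubbard} J.~Hubbard, \emph{Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts}, Phys. Rev. B 17 (1978), 494--505.

\bibitem{Lewin} M.~Lewin, \emph{Semi-classical limit of the Levy--Lieb functional in Density Functional Theory}, C. R. Math. Acad. Sci. Paris 356 (2018), 449--455.

\bibitem{LLS} M.~Lewin, E.~H. Lieb and R.~Seiringer, \emph{Statistical mechanics of the uniform electron gas}, J. \'Ec. polytech. Math. 5 (2018), 79--116.

\bibitem{Lieb} E.~H. Lieb, \emph{Density functionals for Coulomb systems}, Int. J. Quantum Chem. 24 (1983), 243--277.

\bibitem{GA} M.~Mart\'inez~Gonz\'alez and P.~W. Ayers, \emph{Counterexamples to the convexity of the energy for Coulomb particles}, J. Phys. Chem. Lett. 17 (2026), 2524--2529.

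\bibitem{Rosenzweig} M.~Rosenzweig, \emph{Fixed-particle-number optimizers for the Lieb--Oxford inequality}, arXiv:2608.17155.

\bibitem{Seidl} M.~Seidl, \emph{Strong-interaction limit of density-functional theory}, Phys. Rev. A 60 (1999), 4387--4395.

\end{thebibliography}

\end{document}
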